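# Optimal Regret for Multi-Armed Bandits with Generalized Temporally-Partitioned Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems, the reward of an action arrives in instalments. Van den Broek et al. [2023] modelled this with the $\beta$-spread property and proved a regret bound in which every suboptimal arm pays the mean delay. We improve both terms of that bound. Our first algorithm attains the exact optimal coefficient of $\ln T$ on every instance, which is at least 16 times smaller than theirs. When the arms share a reward range, its delay term is also worst-case optimal up to a universal constant, for every spread distribution. Our second algorithm attains the minimax regret with $K$ such arms up to a universal constant whenever $T\ge K\log_2^6K$. The worst-case price of delay is not the mean delay, but the largest area of a staircase with $\lfloor\log_2K\rfloor$ steps under the tail of the spread. Our results also disprove the lower bound stated by van den Broek et al.

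## 1 Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly pulls one of $K$ arms and tries to earn as much as the best arm would. Romano et al. [2022] introduced temporally-partitioned rewards (TP-MAB), in which the reward of a pull is paid over several later rounds. Van den Broek et al. [2023] allowed the maximum payments to follow an arbitrary distribution over these rounds, called the spread.

The main guarantee for their algorithm `TP-UCB-FR-G` has a statistical term of order $\ln T$ and a delay term of order $K$ times the mean delay. Their example of recommending online courses suggests that the second term is too large. A learner can wait for many courses at once, and it need not wait for the last lectures of a course whose first lectures already rule it out. We determine how much can be saved.

### Our Contributions

1. We give a horizon-free algorithm, `TP-SE-KL`, that improves both terms of the earlier bound (Theorem 3). It matches the asymptotic lower bound exactly (Theorem 1).
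2. For a common reward range, we prove a lower bound on the cost of delay for every spread and every vector of gaps (Theorem 2). Theorem 3 matches it up to a constant factor and a constant rescaling of the gaps.
3. We determine the minimax regret up to a universal constant, with no logarithmic loss, for $T\ge K\log_2^6K$ (Theorems 2 and 4).
4. We show that the minimax formula needs some restriction on $T$ (Proposition 1).

## 2 Background and Related Work

The best TP-MAB bounds we know of are those of Romano et al. [2022] and van den Broek et al. [2023]. Section 5.2 compares them with ours.

More is known when each reward arrives in one piece. For a fixed delay $d$ and gaps $\Delta_i$, Joulani et al. [2013] obtain the additive term $d\sum_i\Delta_i$. Lancewicki et al. [2021] remove the factor $K$ using successive elimination [Even-Dar et al., 2006]. They also prove a lower bound of order $d\Delta_{\rm avg}$, where $\Delta_{\rm avg}$ is the average gap. Schlisselberg et al. [2025] match it by widening the elimination rule, so that arms leave roughly in decreasing order of their gaps. We use their device. The gap-free bounds in this line of work, including those of Schlisselberg et al. [2026], carry logarithmic factors.

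Han [2026] studies unknown reward-dependent delays and shows that a factor $\log K$ can be unavoidable. His instances have deterministic rewards, random labels and geometrically shrinking groups of arms. Our delay lower bound carries this construction over to arbitrary spreads and gaps. Han leaves a matching upper bound open in his model. Our upper bounds use the known spread and do not answer that question.

Our statistical tools come from bandits without delay. They are the lower bounds of Burnetas and Katehakis [1996] and Auer et al. [2002], the duality formula of Honda and Takemura [2010], empirical KL-UCB [Cappé et al., 2013], and MOSS [Audibert and Bubeck, 2009]. The moment bound in Appendix D is the universal-portfolio bound of Cover and Ordentlich [1996]; Agrawal et al. [2021] use such bounds for bandits. Proposition 1 is a regret version of the limited-adaptivity phenomenon of Agarwal et al. [2017].

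## 3 Problem Formulation

There are $K\ge2$ arms. A pull in round $s$ pays nonnegative rewards in rounds $s,\dots,s+\tau-1$, and the learner knows which pull produced each payment. Reward vectors are independent across pulls and identically distributed for each arm.

Let $\tau=\alpha\phi$, and split the $\tau$ rounds into $\alpha$ consecutive *groups* of length $\phi$. Let $Z^i_{n,k}$ be the total reward in group $k$ of the $n$-th pull of arm $i$. Group $k$ of a pull made in round $s$ is known at the start of round $t$ if $k\phi\le t-s$.

**Definition 1 ($\beta$-spread).** Let $B$ be a known probability mass function on $\{1,\dots,\alpha\}$, and let $R_1,\dots,R_K>0$ be known ranges. The rewards are $\beta$-spread if $Z^i_{n,1},\dots,Z^i_{n,\alpha}$ are independent and $Z^i_{n,k}\in[0,R_iB(k)]$.

Independence is part of the definition of Romano et al. Van den Broek et al. use it when they apply Hoeffding's inequality across groups. Nothing is assumed about how a group's total is divided among its rounds.

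Write $Z^i_{n,k}=R_iB(k)X^i_{n,k}$, where $X^i_{n,k}$ has law $\nu_{i,k}$ on $[0,1]$. If $B(k)=0$, take $X^i_{n,k}=0$. Let $\mu_i$ be the mean total reward of arm $i$, let $\mu^*=\max_i\mu_i$, and let $\Delta_i=\mu^*-\mu_i$. Fix an optimal arm and denote it by $*$.

**Definition 2 (Regret).** If $N_i(t)$ counts the pulls of arm $i$ in rounds $1,\dots,t$, the regret is $\mathcal R_T=\sum_i\Delta_i\,\mathbb E N_i(T)$.

Let $Y\sim B$, and put
$$\sigma^2=\sum_kB(k)^2,\qquad G(x)=\mathbb P(\phi Y\ge x),\qquad h=\lfloor\log_2K\rfloor,\qquad \rho=\frac{R_{\max}}{R_{\min}}.$$
The arms have a *common range* $R$ if all $R_i=R$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

### 3.1 Our Solution Approach: Measuring the Unobserved Tail

When round $t$ starts, a fraction $G(t)$ of the reward range may still be hidden, even for the oldest pull. Arms whose gaps fit in this hidden part can look optimal. This suggests two measures of delay, one for given gaps and one for the worst case.

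**Definition 3 (Delay costs).** Let $\bar\Delta(x)$ be the average gap of the arms with $\Delta_i\le x$, optimal arms included. For a common range $R$ and $c>0$, set
$$\Psi(c)=\sum_{t=1}^T\bar\Delta\big(cRG(t)\big).$$
For $m\ge1$, set
$$D_m=\max_{0=t_0\le t_1\le\dots\le t_m\le T}\ \sum_{j=1}^m(t_j-t_{j-1})\,G(t_j),$$
where the $t_j$ are integers.

Equivalently, $D_m$ is the largest area of a union of at most $m$ rectangles $[0,t]\times[0,G(t)]$ with integers $t\le T$. Hence $D_{jm}\le jD_m$, and
$$\max_{t\le T}tG(t)=D_1\le D_m\le D_\infty:=\sum_{t\le T}G(t)\le\phi\,\mathbb E[Y].$$

**Lemma 1.** Every gap vector satisfies $\Psi(c)\le4cRD_h$. Some gap vector in $[0,R]^K$ satisfies $\Psi(1)\ge RD_h/2$.

The proof is in Appendix A.

## 4 Lower Bounds on Regret

For laws $Q=(Q_1,\dots,Q_\alpha)$ on $[0,1]$, let $m_i(Q)=R_i\sum_kB(k)\,\mathrm{mean}(Q_k)$. Define
$$I_i=\inf\Big\{\sum_k\mathrm{KL}(\nu_{i,k},Q_k):\ m_i(Q)\ge\mu^*\Big\},\qquad\inf\emptyset=\infty .$$
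An algorithm is *uniformly efficient* if its regret is $o(T^a)$ for every $a>0$ on every $\beta$-spread instance.

**Theorem 1.** On every instance, every uniformly efficient algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\ln T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{I_i}.$$

**Theorem 2.** Fix $B$, $\phi$, a common range $R$, a horizon $T\ge K$ and any algorithm.

(a) For every gap vector in $[0,R]^K$, some instance with these gaps, in some order, has $\mathcal R_T\ge\Psi(1)$.

(b) Some instance has $\mathcal R_T\ge R\max\big\{\sigma\sqrt{KT}/23,\ (K-1)/2,\ D_h/2\big\}$.

Theorem 4 will show that (b) is tight unless $T$ is close to $K$. In that case it need not be.

**Proposition 1.** Fix an integer $q\ge1$, and let $\alpha=1$, $R=1$, $\tau=K$ and $T=qK$. If $K$ is large enough, every algorithm has $\mathcal R_T\ge3qK/16$ on some instance. In contrast, $\sigma\sqrt{KT}+K+D_h=(\sqrt q+2)K$.

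### Comparison with the Lower Bound of van den Broek et al. [2023]

Take a common range, $\alpha\ge2$, $B(\alpha)=1$, and two arms with $0<\mu_2<\mu^*<R$. Their Theorem 1 asserts that the coefficient of $\ln T$ is at least
$$\frac{2\alpha}{\alpha+1}\cdot\frac{\Delta_2}{\mathrm{kl}(\mu_2/R,\mu^*/R)},$$
where $\mathrm{kl}$ is the Bernoulli divergence. Data processing gives $I_2\ge\mathrm{kl}(\mu_2/R,\mu^*/R)$, and Theorem 3 below achieves $\Delta_2/I_2$. Since $2\alpha/(\alpha+1)>1$, their lower bound is false as stated. Theorem 1 replaces it.

### Proof Sketch for Theorems 1 and 2

Theorem 1 is the Burnetas–Katehakis argument applied to product laws. For Theorem 2(a), we start from maximal rewards and subtract each arm's gap from its latest groups. All arms with $\Delta_i\le RG(t)$ then look identical in round $t$. Lemma 1 turns this into the term $D_h$. Complete proofs, including that of Proposition 1, are in Appendix B.

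## 5 Proposed Algorithms and Regret Upper Bounds

### 5.1 Proposed Algorithms: `TP-SE-KL` and `TP-SE-MOSS`

Both algorithms run an elimination stage followed by an index stage.

**Elimination stage.** The input is a function $L$, which defines widths $w_i(n)=R_i\sigma\sqrt{L(n)/(2n)}$. For $K\le s<t$, *test* $(s,t)$ works as follows. For each active arm $i$, let $n_i$ be the largest power of two not exceeding $N_i(s)$, and compute
$$\hat\mu_i=\frac1{n_i}\sum_{l\le n_i}\ \sum_{k:\,k\phi\le t-s}Z^i_{l,k},\qquad r_i=w_i(n_i)+R_iG(t-s).$$
The test removes every active arm $i$ with
$$\hat\mu_i+2r_i<\max_{j\text{ active}}(\hat\mu_j-2r_j).$$
An arm attaining the maximum is not removed, so the active set stays nonempty.

> All arms start active. In round $t$:
> 1. Run the tests $(s,t)$ for $s=K,\dots,t-1$, in order.
> 2. Pull the active arm with the smallest *level* $N_i(t-1)/R_i^2$, breaking ties by arm number.

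With a common range, step 2 is round robin over the active arms. The arms that are active when the stage ends are called *survivors*.

**Algorithm 1: `TP-SE-KL`.** This algorithm does not need $T$. Let $\hat\mu_{i,n}$ be the average total reward of the first $n$ pulls of arm $i$. Let $\hat\nu_{i,k,n}$ be the empirical law of $X^i_{1,k},\dots,X^i_{n,k}$. Put
$$f(n,t)=\ln t+2\ln(1+\ln t)+(\alpha+2)\ln(n+1).$$
The index $U_i(n,t)$ is the smaller of
$$\hat\mu_{i,n}+R_i\sigma\sqrt{\frac{3\ln t}{2n}}\quad\text{and}\quad\max\Big\{m_i(Q):\ n\sum_k\mathrm{KL}(\hat\nu_{i,k,n},Q_k)\le f(n,t)\Big\}.\tag{1}$$

> 1. Set $\bar n=\lceil2\tau\rho^2\rceil$ and $L\equiv\ln(2K\bar n^3)$. Run elimination until, after the tests of some round, every active arm has at least $2\tau$ pulls.
> 2. From that round on, call an arm, removed or not, *ready* if $N_i(t-1)\le2N_i(t-\tau)$. Pull the ready arm with the largest $U_i(N_i(t-\tau),t)$.

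An arm with at least $2\tau$ pulls is always ready, so step 2 is well defined. In step 1 no arm is pulled more than $\bar n$ times, because the pulled arm always has level below $2\tau/R_{\min}^2$.

**Algorithm 2: `TP-SE-MOSS`.** This algorithm uses $T$ and a common range, which we scale to $R=1$. Set $T_1=\lceil T/h\rceil$ if $T\ge Kh^6$, and $T_1=T$ otherwise.

If $T_1<T$, let $d=\lceil T/h^2\rceil$. Call group $k$ *fast* if $k\phi\le d$, and *slow* otherwise. Let $n_0$ and $n_i(t)$ be the largest powers of two not exceeding $T_1/(2K)$ and $N_i(t-d)$, respectively. Define
$$M_i(n)=\frac1n\sum_{l\le n}\sum_{k\text{ fast}}Z^i_{l,k}+\sigma\sqrt{\frac{\ln_+(T/(Kn))}{n}},\qquad \hat b_i(t)=\frac1{n_0}\sum_{l\le n_0}\ \sum_{k\text{ slow},\ k\phi\le t/2}Z^i_{l,k}.$$

> 1. Set $\bar n=T$ and $L(n)=\ln(K^2T/n)$. Run elimination for $T_1$ rounds.
> 2. In round $t>T_1$, call a survivor *ready* if $N_i(t-1)<2n_i(t)$. Pull the ready survivor with the largest $M_i(n_i(t))+\hat b_i(t)$. If none is ready, pull any survivor.

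Each survivor has at least $n_0$ pulls by round $\lfloor T_1/2\rfloor$. In step 2 we have $h\ge2$, and so $t-d\ge T_1/2$. Hence $n_i(t)\ge n_0$, and the index uses only observed rewards.

### 5.2 Regret Upper Bounds

Define
$$\Lambda=\min\Big\{D_1\sum_{i:\Delta_i>0}R_i,\ \ R_{\max}D_\infty,\ \ \tau\Delta_{\max},\ \ \Psi(32)\Big\}.$$
The last entry is included only for a common range. In that case Lemma 1 gives $\Lambda\le128RD_h$.

**Theorem 3.** There is a universal constant $C$ such that, for every $\beta$-spread instance and every $T$, `TP-SE-KL` satisfies
$$\mathcal R_T\le\sum_{i:\Delta_i>0}\frac{R_i^2\sigma^2}{\Delta_i}\Big(4\ln T+C\ln(K\tau\rho)\Big)+100\Lambda+7\sum_i\Delta_i .$$
Moreover,
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\ln T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{I_i}\le\sum_{i:\Delta_i>0}\frac{R_i^2\sigma^2}{2\Delta_i}.$$

**Theorem 4.** For a common range $R$ and $T\ge Kh^6$, `TP-SE-MOSS` satisfies $\mathcal R_T\lesssim R(\sigma\sqrt{KT}+K+D_h)$ on every $\beta$-spread instance. Consequently,
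$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathcal R_T=\Theta\Big(R\big(\sigma\sqrt{KT}+K+D_{\lfloor\log_2K\rfloor}\big)\Big),$$
with constants independent of $K,T,B,\alpha,\phi$. For $K\le T<Kh^6$, the upper bound holds with $\sigma\sqrt{KTh}$ in place of $\sigma\sqrt{KT}$.

#### Comparison with Earlier Upper Bounds

| Bound | Coefficient of $(\ln T)/\Delta_i$ | Order of delay term |
|---|---|---|
| `TP-UCB-FR-G` [van den Broek et al., 2023] | at least $8R_i^2\sigma^2$ | $\phi\,\mathbb E[Y]\sum_{\Delta_i>0}R_i$ |
| `TP-UCB-EW` [Romano et al., 2022], uniform $B$ | $8R_i^2$ | $\tau\sum_i\Delta_i$ |
| Schlisselberg et al. [2025], run on complete rewards with a common range | $O(R^2)$ | $\tau\Delta_{\rm avg}$ |
| Theorem 3 | $4R_i^2\sigma^2$; in the limit, $\Delta_i^2/I_i\le R_i^2\sigma^2/2$ | $\Lambda$ |

The quantity $\Lambda$ is at most each of the other three delay terms. Thus, for $T\ge\max\{K,\tau,\rho\}$, Theorem 3 is never worse than the two TP-MAB bounds by more than a universal factor. The same holds for the third bound, apart from a constant times the cost $\sum_i\Delta_i$ of trying each arm once. Section 6 shows that the gain is unbounded. Our lower-order constants are large and have not been optimized.

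The value $\Psi(32)$ for gaps $\Delta$ is 32 times the value $\Psi(1)$ for gaps $\Delta/32$. This is the sense in which Theorem 3 matches Theorem 2(a).

#### Proof Sketch of Theorems 3 and 4

Consider the arms with gap about $\gamma$. Once they have been sampled enough, they can stay active only while the hidden tail exceeds a constant times $\gamma$. They all share this one waiting window, and they share it with every much better arm. Counting their part of the window gives $\Psi(32)$.

In Algorithm 1, readiness ensures that pending pulls at most double an arm's count. In Algorithm 2, the fast groups arrive soon enough for MOSS to work. The slow groups have so little mass that estimating them for all arms at once costs only $O(D_1)$. Complete proofs are in Appendices C–E.

## 6 Examples

We take a common range $R=1$ and $T\ge\max\{\tau,Kh^6\}$. These examples are calculations; we report no simulations.

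**Setting 1: Uniform spread.** Here $\sigma^2=1/\alpha$, and $G(t)\ge1/2$ for $t\le\lceil\tau/2\rceil$. Hence $\tau/4\le D_h\le\tau$, and the minimax regret is $\Theta(\sqrt{KT/\alpha}+K+\tau)$. The case $\alpha=1$ gives $\Theta(\sqrt{KT}+\tau)$ for ordinary bandits with a fixed delay.

**Setting 2: Non-uniform spread.** Let $\alpha\ge2$ and $\mathbb P(Y\ge k)=1/k$ for $k\le\alpha$. Then $D_1=\phi$ and $D_\infty=\Theta(\phi\ln\alpha)$. The choice $t_j=2^{j-1}\phi$ shows that
$$D_h=\Theta\big(\phi\min\{\ln K,\ln\alpha\}\big).$$
If one arm is optimal and all others have gap $1/2$, then $\Lambda\le\Psi(32)\le32\phi$. The delay term of van den Broek et al. is then of order $K\phi\ln\alpha$, and the term $\tau\Delta_{\rm avg}$ is of order $\phi\alpha$.

## 7 Concluding Remarks and Future Work

We have found the optimal logarithmic coefficient for $\beta$-spread rewards. For a common range, we have also found the minimax regret outside a short range of horizons. Three questions remain.

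1. What is the minimax regret for $K\le T<Kh^6$? Our bounds differ there by at most a factor of order $\sqrt{\ln K}$, and Proposition 1 shows that the formula must change.
2. Can one horizon-free algorithm satisfy both Theorem 3 and Theorem 4?
3. Which of these guarantees remain possible when $B$ is unknown?

## A Proof of Lemma 1

Throughout the appendices, for $\gamma\in\{2^j:j\in\mathbb Z\}$, *class* $\gamma$ is the set of arms with $\gamma\le\Delta_i<2\gamma$.

**Upper bound.** Number the arms in increasing order of gap, and put
$$\theta_\gamma=\min\Big\{1,\sum_{i\in\text{class }\gamma}\frac1i\Big\}.$$
Arm 1 is optimal, so $\sum_\gamma\theta_\gamma\le\sum_{i=2}^K1/i\le h$. If $\Delta_i\le x$, then at least $i$ arms enter the average $\bar\Delta(x)$. Hence $\bar\Delta(x)\le\sum_{\gamma\le x}2\gamma\theta_\gamma$.

Let $v_\gamma=|\{1\le t\le T:cRG(t)\ge\gamma\}|$. The weights $\theta_\gamma$ lie in $[0,1]$ and sum to at most $h$. Therefore
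$$\Psi(c)\le2\sum_\gamma\theta_\gamma\gamma v_\gamma\le2\sum_{\gamma\in\Gamma}\gamma v_\gamma$$
for some set $\Gamma$ of at most $h$ classes, each with $v_\gamma\ge1$.

The strips $[0,v_\gamma]\times(\gamma/(2cR),\gamma/(cR)]$ are disjoint, and each lies in the rectangle $[0,v_\gamma]\times[0,G(v_\gamma)]$. Thus $\sum_{\gamma\in\Gamma}\gamma v_\gamma\le2cRD_h$.

**Lower bound.** Let $t_1,\dots,t_h$ attain $D_h$. Take one gap equal to $0$, take $2^{h-j}$ gaps equal to $RG(t_j)$ for each $j$, and let the remaining $K-2^h$ gaps equal $R$. For $t_{j-1}<t\le t_j$, the $2^{h-j+1}$ smallest gaps are at most $RG(t)$, and at least half of them equal $RG(t_j)$. So $\bar\Delta(RG(t))\ge RG(t_j)/2$. Summing over $t$ finishes the proof. ∎

## B Proofs of the Lower Bounds

### Proof of Theorem 1

Fix a suboptimal arm $i$. If $\mu^*\ge R_i$, then $I_i=\infty$ and there is nothing to prove.

Otherwise, take $Q$ with $m_i(Q)>\mu^*$ and $J=\sum_k\mathrm{KL}(\nu_{i,k},Q_k)<\infty$. We may take $Q_k=\nu_{i,k}$ wherever $B(k)=0$. Form a second instance by giving arm $i$ the group laws $Q$, and keep the conditional law of its reward vector given the group totals.

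Let $P$ and $P'$ be the laws, in the two instances, of the first $T$ actions and their complete reward vectors. The chain rule gives $\mathrm{KL}(P,P')=J\,\mathbb EN_i(T)$. By the Bretagnolle–Huber inequality,
$$\tfrac12e^{-J\,\mathbb EN_i(T)}\le P(N_i(T)>T/2)+P'(N_i(T)\le T/2).$$
By uniform efficiency, the right side is $o(T^{a-1})$ for every $a>0$. Hence $\liminf\mathbb EN_i(T)/\ln T\ge1/J$.

Finally, suppose only that $m_i(Q)\ge\mu^*$. Replacing each $Q_k$ with $B(k)>0$ by $(1-\varepsilon)Q_k+\varepsilon\delta_1$ makes the inequality strict and adds at most $-\alpha\ln(1-\varepsilon)$ to $J$. So $J$ can be taken arbitrarily close to $I_i$. ∎

### Proof of Theorem 2

In the rest of this appendix, each group pays its whole reward in its last round.

**Step 1: Part (a).** Give an arm with gap $\Delta$ the deterministic rewards
$$Z_k=\big(R\,\mathbb P(Y\ge k)-\Delta\big)_+-\big(R\,\mathbb P(Y>k)-\Delta\big)_+\in[0,RB(k)].$$
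They sum to $R-\Delta$. Assign the gaps to the arms by a uniformly random permutation.

Before round $t$, only groups with $k\phi<t$ have paid anything. These satisfy $\mathbb P(Y>k)\ge G(t)$. Hence every arm with $\Delta\le RG(t)$ has $Z_k=RB(k)$ in all of them.

Condition on the algorithm's randomness and on the placement of the gaps larger than $RG(t)$. This determines the arm pulled in round $t$. Its gap either exceeds $RG(t)$ or is uniform among the remaining gaps. In both cases its conditional mean is at least $\bar\Delta(RG(t))$. Summing over $t$ and choosing the worst permutation proves (a). Together with Lemma 1, this gives the bound $RD_h/2$ in (b).

**Step 2: The term $K$.** Let one uniformly chosen arm pay the maximum in every group, and let the others pay zero. Until that arm is pulled, the algorithm acts as it does when all rewards are zero. In that run, different arms are first pulled in different rounds, if at all. Since $T\ge K$, on average at least $(K-1)/2$ rounds are lost, each at cost $R$.

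**Step 3: The term $\sigma\sqrt{KT}$.** Under $P_0$, let all $X^i_{n,k}$ be Bernoulli$(1/2)$. Under $P_j$, change the means for arm $j$ to $1/2+\varepsilon B(k)/\sigma$, where $\varepsilon=\sqrt{K/(32T)}\le1/4$. The other arms then have gap $R\varepsilon\sigma$.

Since $\mathrm{kl}(1/2,1/2+x)\le4x^2$ for $0\le x\le1/4$, we have $\mathrm{KL}(P_0,P_j)\le4\varepsilon^2\,\mathbb E_0N_j(T)$. The Pinsker and Jensen inequalities give
$$\frac1K\sum_j\mathbb E_jN_j(T)\le\frac TK+T\varepsilon\sqrt{\frac{2T}K}\le\frac{3T}4.$$
Some $P_j$ therefore has regret at least $R\varepsilon\sigma T/4\ge R\sigma\sqrt{KT}/23$. ∎

### Proof of Proposition 1

Under $P_0$, all rewards are Bernoulli$(1/2)$. Under $P_j$, arm $j$ instead always pays 1. Put $a_0=0$ and $a_{b+1}=4q^22^{a_b}$. For $0\le b<q$, define
$$E_{j,b}=\{N_j(bK)\le a_b,\ N_j((b+1)K)>a_{b+1}\}.$$

Because $\tau=K$, this event depends only on the algorithm's randomness and the rewards of the first $bK$ pulls. The likelihood ratio of these rewards is at most $2^{N_j(bK)}$. Hence $P_j(E_{j,b})\le2^{a_b}P_0(E_{j,b})$.

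In any run, $E_{j,b}$ holds for at most $qK/a_{b+1}$ arms $j$. Therefore $K^{-1}\sum_j\sum_bP_j(E_{j,b})\le1/4$. If $N_j(T)>a_q$, then some $E_{j,b}$ occurs. So some $j$ has $P_j(N_j(T)\le a_q)\ge3/4$. For $K\ge2a_q$, the regret under this $P_j$ is at least $\frac34\cdot\frac12\cdot\frac T2$. ∎

## C Analysis of the Elimination Stage

### C.1 Preliminaries

**Fact 1 (Hoeffding's lemma with Ville's inequality).** Let $W_1,W_2,\dots$ be independent and centred, with $W_l$ in an interval of length $c_l$. For $\lambda,y>0$,
$$\mathbb P\Big(\exists j:\ \sum_{l\le j}\big(\lambda W_l-\lambda^2c_l^2/8\big)\ge y\Big)\le e^{-y}.$$

We use it in two ways. Let $J$ be a set of groups with $\sum_{k\in J}R_i^2B(k)^2\le v$. Ordering the variables group by group and taking $\lambda=4x/v$ gives
$$\mathbb P\Big(\max_m\frac1n\sum_{l\le n}\ \sum_{k\in J,\,k\le m}(Z^i_{l,k}-\mathbb EZ^i_{l,k})\ge x\Big)\le e^{-2nx^2/v}.\tag{2}$$
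The same bound holds with the signs reversed. Ordering the variables pull by pull gives
$$\mathbb P(\exists n\ge m:\ \hat\mu_{i,n}-\mu_i\ge x)\le e^{-2mx^2/(R_i^2\sigma^2)}.\tag{3}$$
By integration, any variable $W$ with the tail bound (2) satisfies
$$\mathbb E(W-y)_+\le\sqrt{v/n}\;e^{-2ny^2/v}\qquad(y\ge0).\tag{4}$$

Let $\xi$ be the largest amount by which an estimation error exceeds its width:
$$\xi=\max_{i,n,m}\Big(\Big|\frac1n\sum_{l\le n}\sum_{k\le m}(Z^i_{l,k}-\mathbb EZ^i_{l,k})\Big|-w_i(n)\Big)_+.$$
Here $n$ runs over the powers of two up to $\bar n$, and $m\le\alpha$. The groups omitted by test $(s,t)$ have total mean at most $R_iG(t-s)$. So every test satisfies
$$|\hat\mu_i-\mu_i|\le r_i+\xi.\tag{5}$$

With a common range, the counts $N_i(s)$ of the active arms differ by at most one, so the $n_i$ differ by at most a factor 2. For both choices of $L$ we have $2\le w_i(n)^2/w_i(2n)^2\le3$ whenever $2n\le\bar n$. Hence the radii $r_i$ in one test differ by at most a factor 2.

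### C.2 Which Arms Survive a Test

**Lemma 2.** Assume that $\xi=0$ or that the range is common. Let $\gamma>0$ satisfy $\gamma\ge28\xi$, and suppose that an arm $i$ with $\Delta_i\ge\gamma$ is active after some test. Then:

(a) Arm $*$ is active after that test. With a common range, so is every arm with gap at most $\gamma/12$.

(b) In that test, $\gamma<8\max\{r_i,r_*\}$.

*Proof.* Inequality (5) and the removal rule have two consequences.

- (i) If arm $j$ is removed and arm $l$ attains the maximum in the rule, then $r_j+r_l<\Delta_j+2\xi$.
- (ii) If $*$ is active when a test starts, the test removes every active arm $j$ with $\Delta_j>3(r_j+r_*)+2\xi$.

If $\xi=0$, then (i) shows that $*$ is never removed.

With a common range, consider the first test that removes an arm $j$ with $\Delta_j\le\gamma/12$. Arm $*$ is active when this test starts. By (i), every radius in it is at most
$$2\min\{r_j,r_l\}<\gamma/12+2\xi.$$
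The threshold in (ii) is therefore below $\gamma/2+14\xi\le\gamma$. So no arm with gap at least $\gamma$ is active after this test, which proves (a).

By (a) and (ii), $\gamma\le6\max\{r_i,r_*\}+\gamma/14$. This proves (b). ∎

### C.3 Deriving the Regret of the Stage

**Lemma 3.** Assume that $\xi=0$ or that the range is common. For each class $\gamma$, let $x(\gamma)>0$ be such that $w_j(n)\le\gamma/16$ for all arms $j$ and all powers of two $n\in[x(\gamma)R_j^2/2,\bar n]$. Let $N_i'$ count the pulls of arm $i$ in the elimination stage up to round $T$, and let $\gamma_i$ be its class. Then
$$\sum_i\Delta_iN_i'\le56\xi T+\sum_{i:\Delta_i>0}\Delta_i\min\{N_i',\,x(\gamma_i)R_i^2+1\}+\sum_i\Delta_i+100\Lambda.$$

*Proof.* Classes with $\gamma<28\xi$ cost at most $56\xi T$ in total. From now on we consider only nonempty classes with $\gamma\ge28\xi$.

**Step 1: One window for each class.** Let $s+1$ be the first round in which the pulled arm has level at least $x(\gamma)$. Then $s\ge K$. Call a pull of an arm in class $\gamma$ *late* if it occurs after round $s$. If there is no such round, no pull is late. An arm $i$ in the class has at most $x(\gamma)R_i^2+1$ pulls that are not late. Let $p_i$ count its late pulls. It remains to prove that
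$$F:=\sum_i\Delta_i(p_i-1)_+\le100\Lambda.$$

Suppose that $i$ has a late pull in round $t$. By Lemma 2(a), both $i$ and $*$ are active at that pull. They were therefore active at the pull of round $s+1$, where both had level at least $x(\gamma)$. So both of their widths in test $(s,t)$ are at most $\gamma/16$. Lemma 2(b) now gives
$$\gamma<16\max\{R_i,R_*\}\,G(t-s).\tag{6}$$
Thus all late pulls of class $\gamma$ lie in rounds $s+1,\dots,s+v_\gamma$, where
$$v_\gamma=|\{1\le u\le T:16R_{\max}G(u)\ge\gamma\}|.$$
Summing over classes,
$$F\le\sum_\gamma2\gamma v_\gamma\le4\sum_{u=1}^T\min\{16R_{\max}G(u),\Delta_{\max}\}\le\min\{64R_{\max}D_\infty,\ 4\tau\Delta_{\max}\}.$$

**Step 2: A bound for each arm.** Let the last late pull of $i$ occur in round $s+v$. By (6),
$$\Delta_iv\le32\max\{R_i,R_*\}D_1.$$
Let $y$ be the level of $i$ at its first late pull. The pulling rule implies that $*$ has at most $yR_*^2+1$ pulls at that moment. At the last late pull of $i$, arm $*$ has at least $yR_*^2+(p_i-1)R_*^2/R_i^2$ pulls.

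Counting the pulls of both arms in rounds $s+1,\dots,s+v$ gives $v\ge(p_i-1)R_*^2/R_i^2$. Also $v\ge p_i-1$. Using the first bound when $R_*>R_i$ and the second otherwise, we get $\Delta_i(p_i-1)\le32R_iD_1$. Hence
$$F\le32D_1\sum_{i:\Delta_i>0}R_i.$$

**Step 3: A common range.** Let $A_\gamma$ be the size of class $\gamma$, and let $S_\gamma\ge1$ count the arms with gap at most $\gamma/12$. By Lemma 2(a) and round robin, each of these $S_\gamma$ arms is pulled between any two consecutive late pulls of $i$. So $p_i-1\le v_\gamma/S_\gamma$. The whole class has at most $v_\gamma$ late pulls, and therefore
$$F\le\sum_{u=1}^T\ \sum_{\gamma\le16RG(u)}2\gamma\min\{1,A_\gamma/S_\gamma\}.$$

Fix $u$. Let $J$ be the set of arms with gap at most $32RG(u)$, and let $a=\bar\Delta(32RG(u))$ be their average gap. Every class in the inner sum is contained in $J$.

The classes with $\gamma<24a$ contribute at most $96a$. For $\gamma\ge24a$, Markov's inequality gives $S_\gamma\ge|J|/2$. These classes contribute at most $(4/|J|)\sum_\gamma\gamma A_\gamma\le4a$. Summing over $u$ gives $F\le100\Psi(32)$. ∎

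## D Proof of Theorem 3

**Fact 2 [Honda and Takemura, 2010].** For a law $\nu$ on $[0,1]$, let $\mathcal K(\nu,m)$ be the infimum of $\mathrm{KL}(\nu,Q)$ over laws $Q$ on $[0,1]$ with mean at least $m$. For $m\in[0,1)$,
$$\mathcal K(\nu,m)=\max_{\lambda\in[0,1]}\mathbb E_{X\sim\nu}\ln\Big(1-\lambda+\lambda\frac{1-X}{1-m}\Big).$$

We also use two standard facts. The laws on $[0,1]$ form a weakly compact set, and $\mathrm{KL}$ is jointly weakly lower semicontinuous. In particular, the maximum in (1) is attained.

**Step 1: The elimination stage.** By (2), $\mathbb P(\xi>0)\le2K\bar ne^{-L}=\bar n^{-2}$. The stage never costs more than $\bar n\sum_i\Delta_i$. On $\{\xi=0\}$, apply Lemma 3 with $x(\gamma)=256\sigma^2L/\gamma^2$. The expected cost of the stage is at most
$$1024L\sum_{i:\Delta_i>0}\frac{R_i^2\sigma^2}{\Delta_i}+100\Lambda+3\sum_i\Delta_i.\tag{7}$$

**Step 2: The index of the optimal arm.** Let $m_k$ be the mean of $\nu_{*,k}$. If $m_k<1$, put $y_l=(1-X^*_{l,k})/(1-m_k)$. These variables are independent and nonnegative, with mean one. For every $\lambda\in[0,1]$,
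$$\prod_{l\le n}(1-\lambda+\lambda y_l)=\sum_{S\subseteq[n]}\lambda^{|S|}(1-\lambda)^{n-|S|}\prod_{l\in S}y_l\le\sum_{S\subseteq[n]}\binom n{|S|}^{-1}\prod_{l\in S}y_l.$$
Fact 2 therefore gives $\mathbb E\exp\big(n\mathcal K(\hat\nu_{*,k,n},m_k)\big)\le n+1$. If $m_k=1$, the exponent is zero almost surely, so the bound still holds.

If the second entry of (1) for arm $*$ is below $\mu^*$, then $n\sum_k\mathcal K(\hat\nu_{*,k,n},m_k)\ge f(n,t)$. By independence of the groups and Markov's inequality, this has probability at most $(n+1)^\alpha e^{-f(n,t)}$. By (2), the first entry is below $\mu^*$ with probability at most $t^{-3}$. Thus
$$\sum_{t\ge1}\sum_{n\le t}\mathbb P\big(U_*(n,t)<\mu^*\big)\le\sum_{t\ge1}\frac1{t^2}+\sum_{t,n\ge1}\frac1{t(1+\ln t)^2(n+1)^2}<3.$$

**Step 3: Readiness of the optimal arm.** If $\xi=0$, then $*$ survives and is always ready.

In general, suppose that $*$ is not ready in round $t$, and put $c=N_*(t-\tau)$. Then $c<N_*(t-1)-c\le\tau-1$. Moreover, the number of its complete pulls exceeds $c$ from round $t+\tau-1$ on. So each of at most $\tau$ values of $c$ accounts for at most $\tau$ such rounds. Their expected number is at most $\tau^2\bar n^{-2}\le1$.

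Call a round of the index stage *regular* if $*$ is ready and its index is at least $\mu^*$. By Steps 2 and 3, the other rounds cost at most $4\Delta_{\max}$ in expectation.

**Step 4: Suboptimal arms.** For a suboptimal arm $i$, let $\kappa_i=\sup\{n\ge1:U_i(n,T)\ge\mu^*\}$, with $\sup\emptyset=0$. The index is nondecreasing in $t$. So a pull of $i$ in a regular round $t\le T$ requires $N_i(t-\tau)\le\kappa_i$. Since $i$ is ready and has fewer than $\tau$ pending pulls,
$$1\le N_i(t-1)\le\min\{2\kappa_i,\ \kappa_i+\tau\}.\tag{8}$$
The right side therefore bounds the number of regular pulls of $i$.

For $n>2R_i^2\sigma^2\ln T/\Delta_i^2$, the bonus in the first entry of (1) is below $7\Delta_i/8$. Let $\zeta_i$ be the last $n$ with $\hat\mu_{i,n}-\mu_i\ge\Delta_i/8$, or $0$ if there is none. Using (3),
$$\kappa_i\le\frac{2R_i^2\sigma^2\ln T}{\Delta_i^2}+\zeta_i,\qquad\mathbb E\zeta_i\le\sum_{m\ge1}e^{-m\Delta_i^2/(32R_i^2\sigma^2)}\le\frac{32R_i^2\sigma^2}{\Delta_i^2}.\tag{9}$$
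The index stage thus costs at most
$$\sum_{i:\Delta_i>0}\frac{R_i^2\sigma^2(4\ln T+64)}{\Delta_i}+4\Delta_{\max}.$$
Adding (7) and using $1\le L\lesssim\ln(K\tau\rho)$ proves the finite-time bound.

**Final Step: The limit.** Suppose that $m_i(Q)\ge\mu^*$, and put $\delta_k=\mathrm{mean}(Q_k)-\mathrm{mean}(\nu_{i,k})$. The Pinsker and Cauchy–Schwarz inequalities give
$$\sum_k\mathrm{KL}(\nu_{i,k},Q_k)\ge2\sum_k\delta_k^2\ge\frac{2\Delta_i^2}{R_i^2\sigma^2}.$$
Hence $\Delta_i/I_i\le R_i^2\sigma^2/(2\Delta_i)$.

Fix $0<c<I_i$. Almost surely, $\hat\nu_{i,k,n}\to\nu_{i,k}$ weakly for each $k$. By compactness and lower semicontinuity, there is an almost surely finite $n'$, not depending on $T$, such that
$$\sum_k\mathrm{KL}(\hat\nu_{i,k,n},Q_k)>c\quad\text{whenever }n>n'\text{ and }m_i(Q)\ge\mu^*.$$
So either $\kappa_i\le n'$ or $c\kappa_i\le f(\kappa_i,T)$. By (9), $f(\kappa_i,T)=(1+o(1))\ln T$ almost surely. Letting $c\uparrow I_i$ gives $\limsup\kappa_i/\ln T\le1/I_i$ almost surely.

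For $T\ge3$, (9) bounds $\kappa_i/\ln T$ by a fixed integrable variable. The reverse Fatou lemma then gives $\limsup\mathbb E\kappa_i/\ln T\le1/I_i$. The costs of the elimination stage and of the non-regular rounds are bounded in $T$. The bound $\kappa_i+\tau$ in (8) now yields
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\ln T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{I_i}.$$
The algorithm is uniformly efficient, so Theorem 1 gives the matching lower bound. ∎

## E Proof of Theorem 4

Scale to $R=1$, write $w=w_i$, and put $\eta=\sigma\sqrt{K/T}$. All sums and maxima over $n$ run over powers of two up to $T$.

**Step 1: The elimination stage.** We have $e^{-L(n)}=n/(K^2T)$. By (2) and (4),
$$\mathbb P(\xi>0)\le2K\sum_n\frac n{K^2T}\le\frac4K,\qquad\mathbb E\xi\le2K\sum_n\frac{\sigma\sqrt n}{K^2T}\lesssim\frac\sigma{\sqrt T}.\tag{10}$$

Lemma 3 applies with
$$x(\gamma)=\frac{256\sigma^2}{\gamma^2}\ln\Big(e+\frac{K^2T\gamma^2}{\sigma^2}\Big).$$
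Indeed, $n\ge x(\gamma)/2$ implies $n\ge\sigma^2/\gamma^2$, so $L(n)$ is at most the logarithm displayed.

Put $\varepsilon=\sigma\sqrt{Kh/T_1}$, and consider the sum containing the minimum in Lemma 3. Classes with $\gamma<\varepsilon$ contribute at most $2\varepsilon T_1$. Since $K^2T\varepsilon^2/\sigma^2\le K^3h^2$, we have $\gamma x(\gamma)\lesssim\sigma^2h/\varepsilon$ for all $\gamma\ge\varepsilon$. So the other classes contribute $O(K\sigma^2h/\varepsilon+K)$. By (10) and Lemma 1, the expected cost of the stage is
$$O\big(\sigma\sqrt T+\sigma\sqrt{KhT_1}+K+D_h\big).$$

This proves the stated upper bounds when $T<Kh^6$ or $h=1$. From now on, $T\ge Kh^6$ and $h\ge2$. Then $T_1\le2T/h$, and the stage costs $O(T\eta+K+D_h)$.

**Step 2: Gaps of survivors.** In test $(\lfloor T_1/2\rfloor,T_1)$, every radius is at most $r:=w(n_0)+G(T_1/2)$. Lemma 2(b), applied with $\gamma=\Delta_i$, shows that every survivor has
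$$\Delta_i\le28\xi+8r.$$
Since $n_0\ge T/(4Kh)$, we have $w(n_0)\lesssim h\eta$. Also $G(T_1/2)=G(\lceil T_1/2\rceil)$, so $T_1G(T_1/2)\le2D_1$. Hence
$$T_1r\lesssim T\eta+D_1.\tag{11}$$

By (10), the event $\{\xi>0\}$ contributes at most $28T\,\mathbb E\xi+32rT/K$ to the expected cost of the index stage. Since $T/K\le T_1$, this is $O(T\eta+D_1)$. It remains to bound the cost on $\{\xi=0\}$, where $*$ survives.

**Step 3: Rounds in which $*$ is not ready.** If $*$ is not ready in round $t$, then $n_*(t+d-1)\ge2n_*(t)$. So each value of $n_*(t)$ accounts for at most $d$ such rounds. There are at most $1+\log_2(T/n_0)\lesssim h$ values. These rounds therefore number $O(dh)=O(T_1)$, and each costs at most $8r$. By (11), their total cost is $O(T\eta+D_1)$.

**Step 4: Rounds in which $*$ is ready.** Let $a_i$ be the mean reward of the fast groups of arm $i$. Define
$$u=\max_n\big(a_*-M_*(n)\big)_+,\qquad\zeta=\max_{i,m}\Big|\frac1{n_0}\sum_{l\le n_0}\ \sum_{k\text{ slow},\,k\le m}(Z^i_{l,k}-\mathbb EZ^i_{l,k})\Big|.$$
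Then $-\zeta-G(t/2)\le\hat b_i(t)-(\mu_i-a_i)\le\zeta$. The pulled arm $i$ has an index at least that of $*$, and so
$$\Delta_i\le\eta+u+\big(M_i(n_i(t))-a_i-\eta\big)_++2\zeta+G(t/2).\tag{12}$$
All five terms are nonnegative, so we may bound their expectations without restricting to $\{\xi=0\}$. The first term sums to at most $T\eta$.

*Second term.* By (4),
$$\mathbb Eu\le\sum_n\frac\sigma{\sqrt n}\min\{1,(Kn/T)^2\}\lesssim\eta.$$

*Third term.* A ready arm with $n_i(t)=n$ has $n\le N_i(t-1)<2n$. It is therefore pulled at most $n$ times in this state. By (4), the expected sum of the third term is at most
$$\sum_{i,n}n\,\mathbb E\big(M_i(n)-a_i-\eta\big)_+\le K\sigma\Big[\sum_{n\le T/K}\sqrt n\Big(1+\sqrt{\ln\tfrac T{Kn}}\Big)+\sum_{n>T/K}\sqrt n\,e^{-2nK/T}\Big].$$
Both sums over powers of two are $O(\sqrt{T/K})$, so the total is $O(T\eta)$.

*Fourth term.* The slow groups satisfy $\sum_{k\text{ slow}}B(k)^2\le G(d)^2$. By (2) and a union bound over the arms,
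$$\mathbb E\zeta\lesssim G(d)\sqrt{h/n_0}\lesssim G(d)\,h\sqrt{K/T}.$$
Using $d\le T\le dh^2$ and $T\ge Kh^6$, we obtain
$$T\,\mathbb E\zeta\lesssim dG(d)\,h^3\sqrt{K/T}\le D_1.$$

*Fifth term.* Since $G$ is nonincreasing,
$$\sum_{t=T_1+1}^TG(t/2)\le4\int_{T_1/4}^{T/4}G(2y)\,dy.$$
For $y$ in this range, the least power of two $p\ge y$ satisfies $p<2y$, and so $G(2y)\le G(p)$. The region under the integrand is thus covered by the rectangles $[0,p]\times[0,G(p)]$, where $p$ runs over the powers of two in $[T_1/4,T/2]$. There are at most $1+\log_2(2h)\le2h$ of them. The sum is therefore at most $4D_{2h}\le8D_h$.

**Final Step.** Adding Steps 1–4 gives $\mathcal R_T\lesssim\sigma\sqrt{KT}+K+D_h$. Rescaling restores the factor $R$, and Theorem 2(b) gives the matching lower bound. ∎
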